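# Sample Path Regularity of Stationary Gaussian Processes at Their Smoothest Points: A Logarithmic Law in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance kernel of a Gaussian process (GP) determines the Hölder regularity $s$ of its sample paths, by a criterion of Da Costa, Pförtner, Da Costa and Hennig that does not involve the input dimension $d$. The criterion shows that the paths have regularity $s$ "and no more". We determine how far this conclusion can be strengthened to hold at every point. For isotropic kernels with $d\ge2$ it holds unchanged. For stationary kernels, no point has Hölder exponent above $s+\log_3(d+1)$, and we construct spectral mixture kernels for which a gain of order $\log d$ does occur. For fixed $s$, the largest possible gain is of order $\log d/\log\log d$. As $s\to0$, it tends to exactly $3d/(2d+2)$ for every $d\ge2$.

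## 1 Introduction

A GP prior is chosen by writing down a covariance kernel, and this choice fixes how smooth the sampled functions are. Da Costa, Pförtner, Da Costa and Hennig [7] characterise the kernels whose paths lie in the almost-Hölder space $C^{s^-}_{\mathrm{loc}}$. Their conditions are necessary as well as sufficient, so they can conclude that a GP has samples in $C^{s^-}_{\mathrm{loc}}$ *and no more*. They argue that this upper limit matters, since a prior that is smoother than intended makes inference overconfident. They also stress that their criterion is independent of the dimension.

The two halves of their conclusion differ in strength.

1. Membership of $C^{s^-}_{\mathrm{loc}}$ controls the path at **every point**.
2. Failure to belong to a smoother space only says that the path is rough **somewhere**. There may still be random points at which it has a Taylor expansion of much higher order.

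We ask how far the second statement can be improved. For stationary kernels the answer depends on the dimension, though only logarithmically.

### 1.1 Summary of Contributions

Write $h_f(x)$ for the pointwise Hölder exponent of $f$ at $x$. Our main result, Theorem 3.1, has the following consequence.

**Corollary 1.1.** *Let $f\sim\mathcal{GP}(0,k)$ on $\mathbb R^d$ have samples in $C^{s^-}_{\mathrm{loc}}$ and no more, where $0<s<\infty$. Almost surely, for all $x\in\mathbb R^d$ simultaneously:*

- *if $k$ is stationary, then $s\le h_f(x)\le s+\log_3(d+1)$;*
- *if $k$ is isotropic and $d\ge2$, then $h_f(x)=s$.*

The logarithm cannot be removed. Let $G(d,s)$ be the supremum of the numbers $a$ for which some stationary GP as above has, with positive probability, a point with $h_f(x)\ge s+a$.

**Corollary 1.2.** *The largest gain $G(d,s)$ satisfies the following.*

1. *For every $d$,*
$$\tfrac15\log(d/6)\le\sup_{s>0}G(d,s)\le\log_3(d+1).$$
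2. *For fixed $s>0$ and $d\to\infty$,*
$$\big(\tfrac15+o(1)\big)\frac{\log d}{\log\log d}\le G(d,s)\le(1+o(1))\frac{\log d}{\log\log d}.$$
3. *For fixed $d\ge2$,*
$$\lim_{s\to0}G(d,s)=\frac{3d}{2d+2}.$$

For example, a stationary GP with the regularity $s=1/2$ of the Ornstein–Uhlenbeck process can have exponent at least $10$ on a dense set. Theorem 3.1 shows that this requires more than $10^{12}$ input variables.

The kernels are constructed in Sections 3.1–3.3 from cosine, squared exponential and Matérn kernels. Both corollaries are derived in Section 4.

### 1.2 Related Work

Irregularity at every point is a classical subject. Dvoretzky, Erdős and Kakutani [8] gave a proof for Brownian motion by a union bound over a grid, and Kahane [13] treats random Fourier series. Berman [6] and Xiao [15] use local times, and Hinz, Tölle and Viitasaari [12] use potentials of occupation measures. These last three works assume lower bounds on increments at all small scales, which a general stationary kernel does not satisfy.

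For stationary fields, the closest result is due to Ayache [5]. He shows that $h_f$ is a deterministic constant when the field has a spectral density satisfying certain conditions.

Non-stationary Gaussian processes with a random exponent were first constructed by Ayache [4], who places the smoother points at the zeros of an auxiliary process. Esser, Jaffard and Vedel [10] study wavelet series with independent Gaussian coefficients. In dimension one they prove that the gain is at most $1$, that a gain of $a$ occurs on a set of codimension at least $a$, and that gains close to $1$ are possible. The analogous union bound on $\mathbb R^d$ allows a gain linear in $d$.

The main contribution here is the dependence on $d$ under stationarity alone. It rests on a recursion between scales for the upper bound on the gain, and on a tree of cancellations for the examples. Several ingredients are borrowed:

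- the union bounds follow [8, 10];
- the use of zeros of an auxiliary process follows [4];
- Lemma A.2 is a concentration function argument in the manner of Esseen [9];
- Lagrange interpolation in the frequency variable is familiar from superoscillations [3];
- Section B.3 uses the standard second moment method for hitting points [13].

## 2 Preliminaries

**Definition 2.1.** For $s>0$, let $C^{s^-}_{\mathrm{loc}}$ be the intersection of the local Hölder spaces $C^{n,\gamma}_{\mathrm{loc}}(\mathbb R^d)$ with $n+\gamma<s$. A GP has *regularity $s$* if it has a version with paths in $C^{s^-}_{\mathrm{loc}}$, but none with paths in $C^{t^-}_{\mathrm{loc}}$ for any $t>s$. We always work with the continuous version.

**Definition 2.2.** For $h>0$, let $E_h(f)$ be the set of points $x$ for which there is a polynomial $P$ with
$$f(x+y)-P(y)=O(\|y\|^h)\qquad\text{as }y\to0.$$
The *pointwise Hölder exponent* is $h_f(x)=\sup\{h:x\in E_h(f)\}$.

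Balls $B(x,r)$ are closed, $\log$ is the natural logarithm, and $\dim$ is Hausdorff dimension. The continuous functions $f$ for which $E_h(f)$ meets a given ball form an $F_\sigma$ set, so this event is measurable.

### 2.1 Setup

From now on, $f\sim\mathcal{GP}(0,k)$ is real and stationary on $\mathbb R^d$, with spectral measure $\mu$:
$$k(x,y)=k_\delta(x-y)=\int e^{i\xi\cdot(x-y)}\,\mu(d\xi).$$
Let $n\in\mathbb N_0$ and $\gamma\in(0,1]$. By [7, Theorem 3.1], $f$ has samples in $C^{(n+\gamma)^-}_{\mathrm{loc}}$ if and only if $k_\delta\in C^{2n}$ and
$$|\partial^\alpha k_\delta(y)-\partial^\alpha k_\delta(0)|=O(\|y\|^{2\epsilon})\qquad\text{for all }|\alpha|=2n,\ \epsilon\in(0,\gamma).$$
Consequently, $f$ has regularity $s\in(0,\infty)$ exactly when
$$s=\sup\Big\{t\ge0:\int\|\xi\|^{2t}\,\mu(d\xi)<\infty\Big\}.\tag{1}$$
Indeed, $k_\delta\in C^{2n}$ is equivalent to $\int\|\xi\|^{2n}d\mu<\infty$. The higher moments imply the kernel condition because $1-\cos u\le2|u|^{2\epsilon}$. For the converse, integrate
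$$|\Delta^nk_\delta(y)-\Delta^nk_\delta(0)|=\int\|\xi\|^{2n}(1-\cos\xi\cdot y)\,d\mu$$
against $\|y\|^{-d-2\epsilon}dy$.

We use three standard facts.

- **(F1) Dudley's bound** [2, Section 1.3]. The expected supremum of a continuous centered GP on a compact set is at most $C\int_0^\infty\sqrt{\log N(u)}\,du$, where $N(u)$ is the covering number in the $L^2$ distance of the process.
- **(F2) Ergodicity** [1, Section 6.5]. Finitely many independent stationary GPs whose kernels vanish at infinity are jointly mixing. Translation invariant events therefore have probability $0$ or $1$.
- **(F3) Full support** [11, Chapter 11]. The law of the squared exponential GP on a compact interval $I$ charges every open ball of $C(I)$.

A *complex GP with kernel $k$* will mean $\Gamma'+i\Gamma''$, where $\Gamma',\Gamma''\sim\mathcal{GP}(0,k)$ are independent. If $\Gamma$ is such a process, then $\operatorname{Re}(e^{i\xi\cdot x}\Gamma(x))$ has kernel $\cos(\xi\cdot(x-y))\,k(x,y)$.

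## 3 Pointwise Hölder Regularity

For $0<s<h$, put $q=(1-1/h)_+$ and
$$\kappa(s,h)=2(h-s)+4\sum_{j\ge1}3^{j-1}\,(hq^j-s)_+,\tag{2}$$
where $u_+=\max(u,0)$. Only finitely many terms are nonzero.

**Theorem 3.1 (Regularity at the smoothest points).** *Let $0<s<h$.*

1. *Let $f$ be a stationary GP on $\mathbb R^d$ of regularity $s$. If $d<\kappa(s,h)$, then $E_h(f)$ is almost surely empty. Otherwise, almost surely,*
$$\dim E_h(f)\le d-\kappa(s,h).$$
2. *Suppose that $d\ge6(h/s)^{5h}$, or that $d\ge2$ and $h<3d/(2d+2)$. Then there is a stationary GP $f$ on $\mathbb R^d$, of regularity $s$ and with a positive spectral density, such that $E_h(f)$ is almost surely dense.*
3. *If $f$ is isotropic of regularity $s$ and $d\ge2$, then $E_h(f)$ is almost surely empty.*

Parts 1 and 3 are proved in Appendix A. Part 2 follows from the three propositions below, which are proved in Appendix B.

**Remark 3.1.** Stationarity is needed in part 1. Multiplying $f$ by a smooth function that vanishes to infinite order at one point, and nowhere else, preserves the regularity and makes $h_f$ infinite at that point.

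**Remark 3.2.** The powers of $3$ in (2) arise as follows. At a smooth point, each band of high frequencies must nearly vanish. A direction in which the band varies offers more places where this can happen. At the next finer scale, however, the complex derivative in that direction must also nearly vanish. The direction has then stopped adding to the supply of such places, and it imposes two real constraints.

### 3.1 Conic Combinations

Let $K=\lceil h\rceil$, and let $T_xg$ be the Taylor polynomial of $g$ at $x$ of degree $K-1$. Define the seminorm
$$[g]_{x,L}=\sum_{|\alpha|<K}|\partial^\alpha g(x)|+\sup_{0<\|y\|\le L}\frac{|g(x+y)-T_xg(y)|}{\|y\|^h}.$$
We need processes with frequency about $\lambda$ and amplitude about $\lambda^{-s}$ for which this seminorm nevertheless stays bounded somewhere.

**Definition 3.1.** Let $(g_\lambda)_{\lambda\in\mathbb N}$ be centered stationary GPs on $\mathbb R^d$, defined on one probability space, with spectral measures $\mu_\lambda$. They form an *$(s,h)$-family* if:

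- **(a)** there is $\nu>h$ such that $\int(1+\|\xi\|)^{2t}d\mu_\lambda\asymp\lambda^{2(t-s)}$ for each $t\in[0,\nu)$, with constants independent of $\lambda$;
- **(b)** almost surely there is $R<\infty$ such that
$$\limsup_{\lambda\to\infty}\ \inf_{\|x\|<R}\,[g_\lambda]_{x,L}<\infty\qquad\text{for every }L\in\mathbb N.$$

**Proposition 3.1.** *Let $k_\lambda$ be the kernels of an $(s,h)$-family. There are $\epsilon_n>0$ and $L_n,\lambda_n\in\mathbb N$ such that the centered GP $f$ with kernel*
$$k(x,y)=\sum_{n\ge1}\epsilon_n^2\,k_{\lambda_n}(L_nx,L_ny)$$
*has regularity $s$, and $E_h(f)$ is almost surely dense.*

### 3.2 Spectral Mixture Kernels

A spectral mixture kernel [14] is a conic combination of products of cosine and squared exponential kernels. We index the terms by a tree.

Put $\ell_1=0$ and $\ell_j=\frac12+\dots+\frac1j$. Consider finite words $w$ in the alphabet $\{1,2\}\times\{2,\dots,K\}$. Give them the levels
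$$\rho_\varnothing=s,\qquad\rho_{w(p,j)}=\rho_w\,(1+\ell_j/h),$$
and let $\mathcal T=\{w:\rho_w<h\}$. This is a finite rooted tree. If $h\le1$, the alphabet is empty and $\mathcal T$ consists of the root.

Let $d\ge2|\mathcal T|$. Assign distinct coordinates $x_{w,p}$ of $\mathbb R^d$, with unit vectors $e_{w,p}$, to the pairs $(w,p)\in\mathcal T\times\{1,2\}$. For $w\in\mathcal T$ and $2\le j\le K$, define the frequencies
$$\eta_{w,j}=\lambda^{\rho_w(1-1/j)/h},\qquad\xi_\varnothing=\lambda e_{\varnothing,1},\qquad\xi_{w(p,j)}=\xi_w+\eta_{w,j}\,e_{w,p}.$$
Finally, let
$$k_\lambda(x+y,x)=\sum_{w\in\mathcal T}\sum_{p=1}^2\lambda^{-2\rho_w}\cos(\xi_w\cdot y)\exp\!\big(-y_{w,p}^2-\lambda^{-2K}\|y\|^2\big).\tag{3}$$

**Proposition 3.2.** *We have $|\mathcal T|\le3(h/s)^{5h}$. For every $d\ge2|\mathcal T|$, the kernels (3) are those of an $(s,h)$-family.*

The idea is that each node has two coordinates of its own, which suffice to prescribe one complex amplitude. The node uses them to cancel a plane wave left over by its parent. In doing so it creates weaker plane waves, which its children cancel in turn.

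### 3.3 Modulated Matérn Kernels

When $h<3/2$, a single rough envelope can replace the tree.

**Proposition 3.3.** *Suppose that $\max(1,h)<\nu<3d/(2d+2)$, and let $k^{(\nu)}$ be the Matérn kernel of smoothness $\nu$ on $\mathbb R^d$. For every $s\in(0,h)$, the kernels*
$$k_\lambda(x,y)=\lambda^{-2s}\cos(\lambda(x_1-y_1))\,k^{(\nu)}(x,y)$$
*are those of an $(s,h)$-family.*

Together with Proposition 3.1, these families prove Theorem 3.1(2). Proposition 3.2 covers $d\ge6(h/s)^{5h}$, and also $d=2$ with $h<1$. Proposition 3.3 covers $d\ge3$ with $h<3d/(2d+2)$. All the kernels involved have positive spectral densities.

## 4 Discussion on Sharpness

Let $D(s,h)$ be the least $d$ for which some stationary GP on $\mathbb R^d$ of regularity $s$ has $E_h(f)\ne\varnothing$ with positive probability.

Adding dummy coordinates to such a GP gives, for every $d\ge D(s,h)$, a set $E_h$ that contains an affine subspace of codimension $D(s,h)$ with positive probability. The next result therefore also measures the sharpness of the dimension bound in Theorem 3.1.

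**Corollary 4.1.** *For all $0<s<h$, we have $D(s,h)\ge3^{h-s}-1$. If $h\ge s+2$, then*
$$\tfrac17\,(h/s)^{h-2}\le\kappa(s,h)\le D(s,h)\le6\,(h/s)^{5h}.\tag{4}$$
*Moreover, $D(s,h)$ stays bounded as $s\to0$ if and only if $h<3/2$.*

*Proof.* Theorem 3.1(1) gives $D\ge\kappa$. Propositions 3.1 and 3.2 give $D\le2|\mathcal T|\le6(h/s)^{5h}$.

Put $a=h-s$. Bernoulli's inequality gives $hq^j\ge h-j$, so
$$\kappa(s,h)\ge2a+4\sum_{j\ge1}3^{j-1}(a-j)_+.$$
The right side vanishes at $a=0$ and has slope $2\cdot3^m$ on $[m,m+1]$. It is thus the piecewise linear interpolant of the convex function $3^a-1$ at the integers, and lies above that function.

Now let $h\ge s+2$, and define $u$ by $hq^u=s$. Then $u\ge2$. Also $u\ge(h-1)\log(h/s)$, because $\log(1/q)\le1/(h-1)$. For $j=\lfloor u\rfloor-1$ we have $hq^j-s\ge s/q-s\ge s/h$. This term of (2) alone gives
$$\kappa(s,h)\ge4\cdot3^{u-3}\,\frac sh\ge\frac4{27}\Big(\frac hs\Big)^{(h-1)\log3-1}\ge\frac17\Big(\frac hs\Big)^{h-2}.$$

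Finally, summing a geometric series shows that
$$\lim_{s\to0}\kappa(s,h)=\begin{cases}\dfrac{2h}{3-2h},&1\le h<3/2,\\[2mm]\infty,&h\ge3/2.\end{cases}\tag{5}$$
Hence $D(s,h)\to\infty$ when $h\ge3/2$. When $h<3/2$, Theorem 3.1(2) applies in a dimension independent of $s$. ∎

*Proof of Corollaries 1.1 and 1.2.* Paths in $C^{s^-}_{\mathrm{loc}}$ have $h_f\ge s$ everywhere. The upper bounds in Corollary 1.1 follow from $D(s,h)\ge3^{h-s}-1$ and from Theorem 3.1(3), applied to rational $h$.

For fixed $a>0$ and $h=s+a$, we have $6(h/s)^{5h}\to6e^{5a}$ as $s\to\infty$. With Corollary 1.1, this proves Corollary 1.2(1). Part 2 follows by taking logarithms in (4).

In part 3, the lower bound is Theorem 3.1(2). For the upper bound, note that the limit in (5) exceeds $d$ whenever $h>3d/(2d+2)$. ∎

Thus the bound $\kappa$ gives the exact threshold as $s\to0$, in every dimension $d\ge2$. For large $h-s$, it gives $\log D(s,h)\asymp h\log(h/s)$ uniformly in $s$. We do not determine the leading constant in this second regime, and the constant $5$ in our construction has not been optimised.

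## 5 Conclusion

The conclusion "and no more" of [7] holds at every point for isotropic GPs in dimension at least two. For stationary GPs it holds at every point after an allowance of $\log_3(d+1)$, and the order of this allowance is optimal. In particular, no pointwise version for all stationary kernels can be independent of the dimension.

## Appendix A: Proof of Theorem 3.1, Parts 1 and 3

For $m\in C_c^\infty(\mathbb R^d)$, write $m(\mathsf D)f=\check m*f$, where $\check m$ is the inverse Fourier transform. This is well defined almost surely. Indeed, $\mathbb E\sup_{[0,1]^d}|f|<\infty$, so stationarity gives $f(x)=O(\|x\|^{d+1})$ at infinity.

We first record what pointwise smoothness implies for a band of frequencies.

**Lemma A.1.** *Let $f$ be a continuous function of polynomial growth, let $x\in E_h(f)$, and let $\chi\in C_c^\infty(\mathbb R^d)$. Suppose that $0<r\le1$, that $m(\xi)=\chi(r(\xi-\xi_0))$ vanishes near the origin, and that $\|\zeta-\xi_0\|\le2/r$. Then $Y(z)=e^{-i\zeta\cdot z}\,m(\mathsf D)f(z)$ satisfies*
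$$|Y(z)|+r\|\nabla Y(z)\|\le C\,(r+\|z-x\|)^h\qquad\text{for }\|z-x\|\le1,$$
*where $C$ does not depend on $r$, $\xi_0$ or $\zeta$.*

*Proof.* There are a polynomial $P$ and $M\ge h$ such that
$$|f(u)-P(u-x)|\le C(\|u-x\|^h+\|u-x\|^M)\qquad\text{for all }u.$$
Since $m$ vanishes near the origin, $m(\mathsf D)$ annihilates polynomials. Hence
$$Y(z)=\int\phi(z-u)\,e^{-i\zeta\cdot u}\big(f(u)-P(u-x)\big)\,du,\qquad\phi(u)=r^{-d}e^{i(\xi_0-\zeta)\cdot u}\,\check\chi(u/r).$$
For every $N$ we have $|\phi(u)|+r\|\nabla\phi(u)\|\le C_Nr^{-d}(1+\|u\|/r)^{-N}$. Taking $N>M+d$ and integrating gives the claim. ∎

For the rest of this appendix, $f$ has regularity $s$ and we assume that $\mathbb P(E_h(f)\ne\varnothing)>0$. Otherwise there is nothing to prove. By stationarity, the event
$$\Omega_1=\{E_h(f)\cap B(0,1)\ne\varnothing\}$$
then has positive probability.

Fix a smooth radial function $\chi_0$ with values in $[0,1]$, equal to $1$ on $\{1\le\|\xi\|\le2\}$ and supported in $\{1/2\le\|\xi\|\le4\}$. The real GP $Z=\chi_0(\mathsf D/\lambda)f$ has spectral measure $\tilde\mu=\chi_0(\cdot/\lambda)^2\mu$. By (1), there is an infinite set of powers of two along which
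$$\sigma^2:=\tilde\mu(\mathbb R^d)=\lambda^{-2s+o(1)}.$$
Here the upper bound comes from the finite moments with $t<s$, and the lower bound from the infinite moments with $t>s$. All limits in $\lambda$ are taken along this set.

The next lemma shows that smooth points force the spectrum to concentrate.

**Lemma A.2.** *For every $b\in(s/h,1)$,*
$$\liminf_{\lambda\to\infty}\ \sigma^{-2}\sup_\xi\tilde\mu\big(B(\xi,\lambda^b)\big)>0.$$

*Proof.* Suppose that this ratio tends to zero along a subsequence, and put $r=\lambda^{-b}$. Let $\varrho$ be the correlation function of $Z$, and let $\psi$ be the characteristic function of the uniform law on $[0,1]^d$. For independent uniform points $y,y'\in[0,r]^d$,
$$\mathbb E\,\varrho(y-y')^2=\sigma^{-4}\iint|\psi(r(\xi-\xi'))|^2\,\tilde\mu(d\xi)\,\tilde\mu(d\xi').$$
This tends to zero, because $\psi$ vanishes at infinity and, for each fixed $A$, a ball of radius $A/r$ is covered by boundedly many balls of radius $1/r$.

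Fix $n$ and sample $n$ such points. The expected sum of their squared pairwise correlations tends to zero. So, for large $\lambda$, there are deterministic $y_1,\dots,y_n\in[0,r]^d$ such that $(Z(y_l))_{l\le n}$ has covariance matrix at least $\sigma^2I/2$.

Apply Lemma A.1 at scale $1/\lambda$ with $\xi_0=\zeta=0$. On $\Omega_1$, for all large $\lambda$, some $z\in r\mathbb Z^d\cap B(0,2)$ satisfies
$$\max_{l\le n}|Z(z+y_l)|\le r^h\log\lambda.$$
The probability that such a $z$ exists is at most
$$C_n\,r^{-d}\,(r^h\sigma^{-1}\log\lambda)^n=\lambda^{bd-n(hb-s)+o(1)}.$$
For large $n$ this tends to zero. Fatou's lemma then gives $\mathbb P(\Omega_1)=0$, a contradiction. ∎

*Proof of Theorem 3.1(3).* In the isotropic case, $\tilde\mu$ is a mixture of uniform measures on spheres of radius at least $\lambda/2$. If $d\ge2$ and $b<1$, a ball of radius $\lambda^b$ contains a uniformly vanishing fraction of each such sphere. This contradicts Lemma A.2, so $E_h(f)$ is almost surely empty. ∎

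We now examine a region of concentration at several scales. Fix $b\in(s/h,1)$ and put
$$b_0=b,\qquad b_j=bq^j,\qquad r_j=\lambda^{-b_j}.$$
Let $J$ be the largest index with $hb_J>s$. By Lemma A.2, there are $c>0$ and points $\xi_\lambda$ such that, for large $\lambda$,
$$\mu\big(B(\xi_\lambda,1/r_J)\big)\ge c\sigma^2,\qquad\|\xi_\lambda\|\ge\lambda/4.$$

Let $\chi$ be smooth, radial and radially nonincreasing, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. For $0\le j\le J$, put $m_j(\xi)=\chi(r_j(\xi-\xi_\lambda))$ and $\mu_j=m_j^2\mu$. Then $\mu_0\ge\dots\ge\mu_J$, and each of these measures has mass at least $c\sigma^2$. Let $\zeta_j$ be the barycentre of $\mu_j$, and define
$$\Sigma_j=\int(\xi-\zeta_j)(\xi-\zeta_j)^\top d\mu_j,$$
$$U_j=\det\big(I+r_j^{2-2h}\Sigma_j\big)^{1/2},\qquad V_j=\det\big(I+r_j^{-2h}\Sigma_j\big)^{1/2}.$$

Let $1\le j\le J$. Since $v^\top\Sigma_jv=\min_{a\in\mathbb R}\int(v\cdot\xi-a)^2d\mu_j$, we have $\Sigma_{j-1}\ge\Sigma_j$. The choice of $q$ gives $r_j^{-h}=r_{j-1}^{1-h}$. Therefore
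$$U_{j-1}\ge V_j\qquad(1\le j\le J).\tag{6}$$

Finally, put
$$Y_j(z)=e^{-i\zeta_j\cdot z}\,m_j(\mathsf D)f(z),\qquad W_j=(Y_j,\,r_j\nabla Y_j),$$
and let $A_j(z)$ be the event that $\|W_j(z)\|\le r_j^h\log^2\lambda$.

**Lemma A.3.** *For $0\le j\le J$, uniformly in $z$,*
$$\mathbb P(A_j(z))\le\lambda^{-2(hb_j-s)+o(1)}\,U_j^{-2}.\tag{7}$$
*Moreover,*
$$V_j\ge\lambda^{2(hb_j-s)+o(1)}\,U_j^3.\tag{8}$$

*Proof.* Write $r=r_j$ and $\varepsilon=r^h$.

For large $\lambda$, the supports of $m_j$ and $m_j(-\,\cdot)$ are disjoint. Thus $Y_j$ is a circularly symmetric, stationary complex Gaussian field, and its spectral measure is $\mu_j$ shifted by $-\zeta_j$. Since $\zeta_j$ is the barycentre, the covariance of $W_j(z)\in\mathbb C^{d+1}$ is the block diagonal matrix
$$S=\operatorname{diag}\big(\mu_j(\mathbb R^d),\ r^2\Sigma_j\big).$$
For every $t>0$,
$$\mathbb P(\|W_j(z)\|\le t)\le e\,\mathbb E\,e^{-\|W_j(z)\|^2/t^2}=\frac{e}{\det(I+S/t^2)}.$$
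Take $t=\varepsilon\log^2\lambda$. The logarithm changes the determinant by a factor $\lambda^{o(1)}$, and
$$\det(I+S/\varepsilon^2)\ge c\sigma^2\varepsilon^{-2}\,U_j^2.$$
This proves (7).

For (8), let $v_1,\dots,v_d$ be an orthonormal eigenbasis of $\Sigma_j$, with eigenvalues $\theta_1^2,\dots,\theta_d^2$, where $\theta_l\ge0$. Put
$$\tau_l=\min\{1,\max\{r,\varepsilon/\theta_l\}\},$$
with $\tau_l=1$ if $\theta_l=0$. Let $\mathcal X$ be the set of points of the lattice $\sum_l\tau_l\mathbb Zv_l$ that lie in $B(0,d+1)$. Then
$$|\mathcal X|\le C\prod_l\tau_l^{-1}=C\prod_l\frac{\max(1,\theta_l/\varepsilon)}{\max(1,r\theta_l/\varepsilon)}\le C'\,\frac{V_j}{U_j}.\tag{9}$$

Each component of $\partial_{v_l}W_j$ has variance at most $16\theta_l^2$ and spectrum in $B(0,4/r)$. Its $L^2$ distance between points $z$ and $z'$ is therefore at most $C\theta_l\min(1,\|z-z'\|/r)$. By (F1),
$$\mathbb E\sup_{B(0,d+1)}\|\partial_{v_l}W_j\|\le C\theta_l\sqrt{\log\lambda}.$$
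Hence, with probability tending to one,
$$\sup_{B(0,d+1)}\|\partial_{v_l}W_j\|\le\theta_l\log\lambda\qquad\text{for all }l.\tag{10}$$

Suppose that $x\in E_h(f)\cap B(0,1)$ and that (10) holds. We round $x$ to a lattice point in two steps.

First round the coordinates with $\tau_l=r$. This moves $x$ by at most $\sqrt d\,r$, so Lemma A.1 gives $\|W_j\|\le C\varepsilon$ at the new point. The constant depends on the path and on $x$, but not on $\lambda$.

Then round the remaining coordinates. These satisfy $\tau_l\theta_l\le\varepsilon$, so by (10) the value of $W_j$ changes by at most $d\varepsilon\log\lambda$. For large $\lambda$, the resulting point $z\in\mathcal X$ therefore satisfies $A_j(z)$.

Fatou's lemma and a union bound now give
$$\liminf_{\lambda\to\infty}|\mathcal X|\,\mathbb P(A_j(0))\ge\mathbb P(\Omega_1)>0.$$
Inserting (7) and (9) proves (8). ∎

*Proof of Theorem 3.1(1).* By (6) and (8),
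$$U_{j-1}\ge\lambda^{2(hb_j-s)+o(1)}\,U_j^3\qquad(1\le j\le J).$$
Starting from $U_J\ge1$ and iterating, we obtain
$$\frac{\log U_0}{\log\lambda}\ge2\sum_{j=1}^J3^{j-1}(hb_j-s)+o(1).$$
By (7), it follows that $\mathbb P(A_0(z))\le\lambda^{-\kappa_b+o(1)}$, where
$$\kappa_b=2(hb-s)+4\sum_{j\ge1}3^{j-1}(hbq^j-s)_+.$$

Let $\mathcal Q_\lambda$ be the collection of cubes $z+[0,r_0]^d$, with $z\in r_0\mathbb Z^d\cap B(0,2)$, for which $A_0(z)$ occurs. Then
$$\mathbb E|\mathcal Q_\lambda|\le\lambda^{bd-\kappa_b+o(1)}.$$
By Lemma A.1, each point of $E_h(f)\cap B(0,1)$ lies in a cube of $\mathcal Q_\lambda$ for all large $\lambda$. Since $\mathbb P(\Omega_1)>0$, Fatou's lemma forces $\kappa_b\le bd$.

Let $\beta>d-\kappa_b/b$. As $\lambda$ runs through powers of two, the sum $\sum_\lambda|\mathcal Q_\lambda|\lambda^{-b\beta}$ has finite expectation. Every tail of the sequence $(\mathcal Q_\lambda)$ covers $E_h(f)\cap B(0,1)$, so this set almost surely has dimension at most $\beta$. By stationarity, the same holds for $E_h(f)$.

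Letting $b\uparrow1$ along a sequence gives $\kappa(s,h)\le d$ and $\dim E_h(f)\le d-\kappa(s,h)$ almost surely. ∎

## Appendix B: Proofs for the Constructions

### B.1 Proof of Proposition 3.1

By (a) and (1), the paths of $g_\lambda$ lie in $C^{\nu^-}_{\mathrm{loc}}$. The seminorm $[g]_{x,L}$ is bounded by a constant times the norm of $g$ in $C^{K-1,\,h-K+1}(B(x,L))$. Since $\nu>h$, translations of a path are continuous in this norm. Hence $x\mapsto[g_\lambda]_{x,L}$ is finite and continuous.

**One term.** Let $0<\delta<\min(s,\nu-s,1)$. We claim that, for suitable $\epsilon$, $L$ and $\lambda$, the process $g=\epsilon g_\lambda(L\,\cdot)$ and its spectral measure $\mu_g$ satisfy
$$\mathbb P\Big(\inf_{\|x\|<\delta}[g]_{x,1}<\delta\Big)>1-\delta,\tag{11}$$
$$\int(1+\|\xi\|)^{2(s-\delta)}d\mu_g\le\delta^2,\qquad\int(1+\|\xi\|)^{2(s+\delta)}d\mu_g\ge1.\tag{12}$$

Choose a deterministic $R$ for which the property in (b) holds with probability greater than $1-\delta$. Choose an integer $L\ge R/\delta$. Then choose $\epsilon$ so small that
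$$\mathbb P\Big(\epsilon L^h\limsup_{\lambda\to\infty}\inf_{\|x\|<R}[g_\lambda]_{x,L}<\delta\Big)>1-\delta.$$
Since $[g]_{x/L,1}\le\epsilon L^h[g_\lambda]_{x,L}$, Fatou's lemma gives (11) for all large $\lambda$. By (a), the bounds (12) also hold for all large $\lambda$.

**Choice of the terms.** We construct independent processes $f_n$ and deterministic radii $r_n$, starting from $r_0=1$.

Given $r_{n-1}$, take a finite $(r_{n-1}/3)$-net $S_n$ of $B(0,n)$. Let $f_n$ satisfy (11) and (12) with a parameter
$$\delta_n\le\min\{s/2,\ 2^{-n}/|S_n|,\ r_{n-1}/3\}.$$
By stationarity and a union bound, with probability greater than $1-2^{-n}$, every $z\in S_n$ is within $r_{n-1}/3$ of a point of the open set
$$O_n=\{x:[f_n]_{x,1}<2^{-n}\}.$$
Because $O_n$ is open, we can choose $r_n\in(0,r_{n-1}/3]$ so small that, still with probability greater than $1-2^{-n}$, these points can be taken to be centres of balls of radius $r_n$ inside $O_n$. On that event:

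$(*_n)$ Every ball of radius $r_{n-1}$ centred in $B(0,n)$ contains a ball of radius $r_n$ that lies in $O_n$.

**The sum.** Put $t=\min(s/2,1)$. By (12), $f_n$ has standard deviation at most $\delta_n$, and its $L^2$ distance is at most $2\delta_n\|x-y\|^t$. By (F1), $\mathbb E\sup_B|f_n|\le C_B\delta_n$ for every ball $B$. So $f=\sum_nf_n$ converges locally uniformly almost surely, and it has the stated kernel.

By (a) and (12), the spectral moment of $f$ of order $2u$ is finite for $u<s$ and infinite for $u>s$. Thus $f$ has regularity $s$.

By the Borel–Cantelli lemma, almost surely $(*_n)$ holds for all large $n$. Every nonempty open set then contains a nested sequence of balls whose common point $x$ lies in $O_n$ for all large $n$. At this point, $\sum_n[f_n]_{x,1}<\infty$. Hence $P=\sum_nT_xf_n$ is a well defined polynomial, and
$$|f(x+y)-P(y)|\le\|y\|^h\sum_n[f_n]_{x,1}\qquad(\|y\|\le1).$$
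So $x\in E_h(f)$, and $E_h(f)$ is dense. ∎

### B.2 Proof of Proposition 3.2

The following lemma replaces a smooth function, near a point, by a constant plus weak plane waves.

**Lemma B.1.** *Let $\Gamma:\mathbb R\to\mathbb C$ be smooth. For large $\Lambda$, put $\eta_1=0$ and $\eta_j=\Lambda^{1-1/j}$ for $2\le j\le K$. There is a decomposition into smooth functions*
$$\Gamma(t+y)=\sum_{j=1}^Kc_j(t)\,e^{i\eta_jy}+\mathcal R(t,y)$$
*such that, as $\Lambda\to\infty$ and locally uniformly in $t$ and $y$,*
$$c_1(t)\to\Gamma(t),\qquad c_j(t)=O(\Lambda^{-\ell_j}),\qquad\mathcal R(t,y)=O(\Lambda^{K-1}|y|^K).$$

*Proof.* Let $\mathsf D$ be $-i$ times the derivative. Define
$$c_j=P_j(\mathsf D)\Gamma,\qquad P_j(\eta)=\prod_{m\ne j}\frac{\eta-\eta_m}{\eta_j-\eta_m}.$$
The polynomial $P_1(\eta)=\prod_{m\ge2}(1-\eta/\eta_m)$ tends to $1$ coefficientwise, so $c_1\to\Gamma$.

For large $\Lambda$ and $m\ne j$,
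$$1+\eta_m\le2\Lambda^{1-1/m},\qquad|\eta_j-\eta_m|\ge\tfrac12\Lambda^{1-1/\max(j,m)}.$$
The absolute values of the coefficients of $P_j$ therefore sum to at most
$$\prod_{m\ne j}\frac{1+\eta_m}{|\eta_j-\eta_m|}\le4^K\prod_{m<j}\Lambda^{1/j-1/m}=4^K\Lambda^{-\ell_j}.$$
This gives the bound on $c_j$.

Lagrange interpolation gives $\sum_j\eta_j^nP_j(\eta)=\eta^n$ for $n<K$. Hence the derivatives of $\mathcal R(t,\cdot)$ of order less than $K$ vanish at $0$. With $Q(\eta)=\prod_m(\eta-\eta_m)$, we also have
$$Q(\mathsf D_y)\mathcal R(t,y)=(Q(\mathsf D)\Gamma)(t+y)=O(\Lambda^{K-1}).$$
If $u(0)=0$ and $\eta$ is real, then $|u(y)|$ is at most the integral of $|(\mathsf D-\eta)u|$ between $0$ and $y$. Applying this once for each of the $K$ factors of $Q$ gives the bound on $\mathcal R$. ∎

*Proof of Proposition 3.2.*

**Size of the tree.** For $2\le j\le K$,
$$\log\frac{j+1}2\le\ell_j\le\frac{K-1}2<\frac h2.$$
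Since $\log(1+u)\ge4u/5$ on $[0,1/2]$,
$$\beta:=2\sum_{j=2}^K(1+\ell_j/h)^{-5h}\le2\sum_{j\ge2}e^{-4\ell_j}\le32\sum_{m\ge3}m^{-4}<\frac23.$$
The sum of $(s/\rho_w)^{5h}$ over the words of length $n$ is $\beta^n$, so the sum over all words is at most $3$. Each word in $\mathcal T$ contributes at least $(s/h)^{5h}$. Hence $|\mathcal T|\le3(h/s)^{5h}$.

**Condition (a).** The spectral measure of (3) is a finite mixture of Gaussian laws with bounded covariances. Their centres $\pm\xi_w$ are $O(\lambda)$ and their weights are at most $\lambda^{-2s}$. This gives the upper bound in (a) for every $t\ge0$. The terms belonging to the root give the lower bound.

**Realisation of the family.** Let $\tilde\Gamma_{w,p}$ be independent complex GPs on $\mathbb R\times\mathbb R^d$ with kernel $\exp(-\|z-z'\|^2)$. Then
$$g_\lambda(x)=\operatorname{Re}\sum_{w,p}\lambda^{-\rho_w}e^{i\xi_w\cdot x}\,\tilde\Gamma_{w,p}(x_{w,p},\lambda^{-K}x)$$
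has kernel (3). Put $\Gamma_{w,p}(t)=\tilde\Gamma_{w,p}(t,0)$ and
$$F_\lambda(x)=\sum_{w,p}\lambda^{-\rho_w}e^{i\xi_w\cdot x}\,\Gamma_{w,p}(x_{w,p}).$$
Replacing $\lambda^{-K}x$ by $0$ changes each envelope by $O(\lambda^{-K})$ in $C^K$ on bounded sets. The exponentials are $O(\lambda^K)$ in $C^K$. So $g_\lambda-\operatorname{Re}F_\lambda$ stays bounded in $C^K$ on bounded sets, and it suffices to prove (b) for $F_\lambda$.

By (F2) and (F3), the following holds almost surely. For every $w\in\mathcal T$ and every $M\in\mathbb N$, there is $t\in\mathbb R$ such that
$$|\Gamma_{w,1}(t+u)-u|<1,\qquad|\Gamma_{w,2}(t+u)-iu|<1\qquad\text{for }|u|\le M+4.\tag{13}$$
Fix such a realisation. The constants below may depend on it, but not on $\lambda$.

**Expansion in plane waves.** Apply Lemma B.1 to $\Gamma_{w,p}$ with $\Lambda=\lambda^{\rho_w/h}$, and call the resulting functions $c_{w,p,j}$ and $\mathcal R_{w,p}$. The nonzero frequencies in the lemma are the $\eta_{w,j}$. Moreover,
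$$\Lambda^{\ell_j}=\lambda^{\rho_{w(p,j)}-\rho_w},\qquad\Lambda^{K-1}\le\lambda^{\rho_w}.$$
For $w\in\mathcal T$, $p\in\{1,2\}$ and $2\le j\le K$, define
$$a_w(x)=\lambda^{-\rho_w}e^{i\xi_w\cdot x}\big(c_{w,1,1}(x_{w,1})+c_{w,2,1}(x_{w,2})\big),$$
$$a'_{w(p,j)}(x)=\lambda^{-\rho_w}e^{i\xi_w\cdot x}\,c_{w,p,j}(x_{w,p}).$$
Uniformly for bounded $x$ and $y$, Lemma B.1 gives
$$F_\lambda(x+y)=\sum_{w\in\mathcal T}a_w(x)e^{i\xi_w\cdot y}+\sum_va'_v(x)e^{i\xi_v\cdot y}+O(\|y\|^K),\qquad a'_v(x)=O(\lambda^{-\rho_v}).\tag{14}$$
Here $v$ runs over all children of words in $\mathcal T$.

**Cancellation.** We find points $x=x_\lambda$, bounded as $\lambda\to\infty$, such that
$$a_\varnothing(x)=0,\qquad a_v(x)+a'_v(x)=0\quad\text{for all }v\in\mathcal T\setminus\{\varnothing\}.$$
The equation at a node $v$ reads
$$c_{v,1,1}(x_{v,1})+c_{v,2,1}(x_{v,2})=z_v,\tag{15}$$
where $z_\varnothing=0$ and, for $v=w(p,j)$,
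$$z_v=-\lambda^{\rho_v-\rho_w}\,e^{-i\eta_{w,j}x_{w,p}}\,c_{w,p,j}(x_{w,p}).$$
The number $z_v$ depends only on a coordinate of the parent. We can therefore solve these equations successively, starting at the root.

Suppose that $v$ is the root, or that the coordinates of its parent have been chosen and are bounded in $\lambda$. By Lemma B.1, $|z_v|\le M$ for an integer $M$ independent of $\lambda$. Take $t$ from (13) for this $v$ and $M$, and define
$$\Psi(u_1+iu_2)=c_{v,1,1}(t+u_1)+c_{v,2,1}(t+u_2).$$
Since $c_{v,p,1}\to\Gamma_{v,p}$ locally uniformly, we have $|\Psi(u)-u|\le4$ on the disc $|u|\le M+4$ for all large $\lambda$. Thus $u\mapsto z_v+u-\Psi(u)$ maps this disc continuously into itself. Brouwer's theorem gives a fixed point $u$. Then $x_{v,p}=t+u_p$ solves (15) and is bounded in $\lambda$.

The tree is finite, so this defines $x_\lambda$ for all large $\lambda$. Any unassigned coordinates are set to zero.

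**The remaining terms.** At $x=x_\lambda$, the only plane waves left in (14) are those with $v\notin\mathcal T$. For these, $\rho_v\ge h$, so
$$|a'_v|=O(\lambda^{-h}),\qquad\|\xi_v\|=O(\lambda).$$
For real $\theta$,
$$\Big|e^{i\theta}-\sum_{n<K}\frac{(i\theta)^n}{n!}\Big|\le2\min(|\theta|^{K-1},|\theta|^K)\le2|\theta|^h.$$
Together with $K-1<h$, this shows that each remaining wave has bounded seminorm $[\,\cdot\,]_{0,L}$ as a function of $y$.

The error term in (14) is smooth and $O(\|y\|^K)$. Its Taylor polynomial of degree $K-1$ therefore vanishes, and its seminorm is also bounded. Hence $[F_\lambda]_{x_\lambda,L}=O(1)$ for every $L$, which proves (b). ∎

### B.3 Proof of Proposition 3.3

Let $\Gamma=\Gamma'+i\Gamma''$ be a complex GP with kernel $k^{(\nu)}$, and put
$$g_\lambda(x)=\lambda^{-s}\operatorname{Re}\big(e^{i\lambda x_1}\Gamma(x)\big).$$
The Matérn spectral density is comparable to $(1+\|\xi\|^2)^{-\nu-d/2}$. This gives (a). By (1), it also shows that the paths of $\Gamma$ lie in $C^{\nu^-}_{\mathrm{loc}}$.

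Suppose that $\Gamma(x)=0$ and $\nabla\Gamma(x)=0$ at some point $x$. Then $g_\lambda$ and its gradient vanish at $x$. Since $h<\nu<2$, we also have $|g_\lambda(x+y)|\le C_L\|y\|^h$ for $\|y\|\le L$, uniformly in $\lambda$. This implies (b). It remains to show that such a point exists almost surely.

Let $X=(\Gamma',\nabla\Gamma')$, and let $0<r=\|y\|\le1$. Consider a real linear functional
$$\mathcal A\varphi=a\varphi(0)+v\cdot\nabla\varphi(0)+a'\varphi(y)+v'\cdot\nabla\varphi(y).$$
The Cauchy–Schwarz inequality on the Fourier side gives
$$|\mathcal A\varphi|^2\le C\operatorname{Var}(\mathcal A\Gamma')\,\|\varphi\|^2_{H^{\nu+d/2}}\qquad\text{for }\varphi\in C_c^\infty(\mathbb R^d).$$
Take $\varphi=\psi(\cdot/r)$, where $\psi$ is a fixed smooth function supported in $B(0,1/2)$ that agrees near the origin with $1$ or with a coordinate function. Then $\|\varphi\|^2_{H^{\nu+d/2}}\le Cr^{-2\nu}$, and these $d+1$ choices of $\psi$ give
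$$\operatorname{Var}(\mathcal A\Gamma')\ge c\,\big(r^{2\nu}a^2+r^{2\nu-2}\|v\|^2\big).$$
This holds for all $a'$ and $v'$. So the conditional covariance of $X(0)$ given $X(y)$ has determinant at least $c\,r^{2\nu+2d(\nu-1)}$. The covariance of $X(y)$ is a fixed nonsingular matrix.

The field $W=(\Gamma,\nabla\Gamma)$, with values in $\mathbb R^{2d+2}$, consists of two independent copies of $X$. The joint density of $(W(0),W(y))$ is therefore bounded by
$$C\,\|y\|^{-2\nu-2d(\nu-1)}.$$
This bound is integrable near $y=0$, because $\nu<3d/(2d+2)$.

For $0<\varepsilon\le1$, put
$$N_\varepsilon=\varepsilon^{-(2d+2)}\operatorname{Leb}\{x\in B(0,1/2):\|W(x)\|\le\varepsilon\}.$$
Then $\mathbb EN_\varepsilon\ge c$ and $\mathbb EN_\varepsilon^2\le C$, uniformly in $\varepsilon$. By the Cauchy–Schwarz inequality,
$$\mathbb P\Big(\min_{B(0,1/2)}\|W\|\le\varepsilon\Big)\ge c^2/C.$$
Letting $\varepsilon\to0$ shows that the continuous field $W$ has a zero with positive probability. By (F2), it has one almost surely. ∎
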